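# A Short Proof That the Asymmetry of a Concave ROC Curve Orders the Kullback-Leibler Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya and Hughes showed, under two extra shape assumptions, that true positive or true negative asymmetry of a concave receiver operating characteristic curve orders the two Kullback-Leibler divergences between signal and noise. We give a short, self-contained proof from one calculus identity and two linear estimates. It applies to absolutely continuous distributions with common support and invertible distribution functions, and it needs neither extra assumption. The ordering is strict unless both divergences are infinite.

**Key words and phrases:** Asymmetry, concavity, hockey-stick divergence, Kullback-Leibler divergence, *ROC*.

## 1. Introduction.

A diagnostic test declares *signal* when a score exceeds a threshold, and *noise* otherwise. As the threshold moves, the false positive proportion (FPP) and the true positive proportion (TPP) trace out the receiver operating characteristic (*ROC*) curve. The true negative proportion is TNP $=1-$ FPP. The main theorem of Bhattacharya and Hughes [2, Theorem 5] relates the direction in which this curve leans to the divergences between the two score distributions. This note gives a simpler proof of that theorem.

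As in [2], the signal $X$ and the noise $Y$ are absolutely continuous random variables with a common support, on which their distribution functions $F_1,F_2$ are invertible. Their densities are $f_1,f_2$, and $S_i=1-F_i$. The *ROC* curve is the graph of $R=S_1\circ S_2^{-1}$, a continuous increasing bijection of $[0,1]$. Throughout, $R$ is assumed concave. Its right derivative $r$ is then positive, finite and nonincreasing on $(0,1)$, and $R(t)=\int_0^t r(s)\,ds$.

The *Kullback-Leibler divergences* (KLDs) are $I(f_1|f_2)=\int f_1\ln(f_1/f_2)\,dx$ and $I(f_2|f_1)$, with values in $[0,\infty]$. Since $S_2(Y)$ is uniform on $(0,1)$, we have $S_1(x)=R(S_2(x))=\int_x^\infty r(S_2(y))f_2(y)\,dy$. Hence $f_1=(r\circ S_2)f_2$ almost everywhere, and

$$I(f_1|f_2)=\int_0^1 r(t)\ln r(t)\,dt,\qquad I(f_2|f_1)=-\int_0^1\ln r(t)\,dt.\tag{1}$$

In [2] the theorem is stated for the differential entropies $H$ of the relative variables $U=F_2(X)$ and $V=F_1(Y)$. The density of $U$ is $g_1=(f_1/f_2)\circ F_2^{-1}$, so $-H(U)=\mathbb E\ln g_1(U)=I(f_1|f_2)$. Likewise $-H(V)=I(f_2|f_1)$. It is therefore enough to compare the two integrals in (1).

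## 2. Examples and motivation.

Reflection in the *negative diagonal*, the line through $(0,1)$ and $(1,0)$, sends $(a,b)$ to $(1-b,1-a)$. A curve that equals its reflection is *symmetric*. Informally, a curve is *TPP-asymmetric* if it leans towards the left edge of the unit square, and *TNP-asymmetric* if it leans towards the top edge. Table 1 has one curve of each type. The last two rows are verified in Section 4.

**Table 1.** Three concave *ROC* curves and their KLDs ($\Phi$ is the standard normal distribution function).

| signal | noise | $R(t)$ | $I(f_1\vert f_2)$ | $I(f_2\vert f_1)$ | type |
|---|---|---|---|---|---|
| $N(1,1)$ | $N(0,1)$ | $\Phi(1+\Phi^{-1}(t))$ | 0.500 | 0.500 | symmetric |
| exponential, mean 2 | exponential, mean 1 | $\sqrt t$ | 0.307 | 0.193 | TPP-asymmetric |
| Beta$(2,1)$ | uniform$(0,1)$ | $1-(1-t)^2$ | 0.193 | 0.307 | TNP-asymmetric |

Equality of the KLDs for symmetric curves is treated in [1], and the binormal and bigamma families in [5]. The ordering for asymmetric curves is given in [2] under two further assumptions. In the TPP case, (P1) asks for a finite slope at the origin, and (P2) asks that the part of the curve beyond the negative diagonal be close to a straight line. The argument there inscribes polygons, adds vertices by induction, computes first and second derivatives of the KLD difference at each step, and passes to the limit by the Arzelà-Ascoli theorem. It is the only earlier proof of which we know.

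We work instead with the *hockey-stick divergences*

$$E_1(c)=\int_0^1\big(r(t)-c\big)^+dt,\qquad E_2(c)=\int_0^1\big(1-c\,r(t)\big)^+dt,\qquad c\ge1,$$

where $z^+=\max(z,0)$. In diagnostic terms, $E_1(c)$ is the largest value of $\mathrm{TPP}-c\,\mathrm{FPP}$ along the curve, and $E_2(c)$ is the largest value of $\mathrm{TNP}-c\,(1-\mathrm{TPP})$.

These tools are known. Lemma 1 below, which writes each KLD as a mixture of $E_1$ and $E_2$, is a case of Sason and Verdú [8, Proposition 3]. Their result builds on [6], and the form used here is displayed in [4, (1.2)]. We include its short proof. Reading such quantities from supporting lines of the *ROC* curve is the Neyman-Pearson argument; see [7] and, in the setting of differential privacy, [3]. What this note adds is the observation that TPP-asymmetry gives $E_1(c)\ge E_2(c)$ for each $c\ge1$ separately.

## 3. Main results.

**Lemma 1.** With values in $[0,\infty]$,

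$$I(f_1|f_2)=\int_1^\infty\Big(\frac{E_1(c)}{c}+\frac{E_2(c)}{c^2}\Big)dc,\qquad I(f_2|f_1)=\int_1^\infty\Big(\frac{E_2(c)}{c}+\frac{E_1(c)}{c^2}\Big)dc.$$

**Proof.** For $p,q>0$,

$$p\ln\frac pq-p+q=\int_1^\infty\Big(\frac{(p-cq)^+}{c}+\frac{(q-cp)^+}{c^2}\Big)dc,$$

because the right side is $\int_1^{p/q}(p/c-q)\,dc$ if $p\ge q$, and $\int_1^{q/p}(q/c^2-p/c)\,dc$ if $p<q$. Put $(p,q)=(r(t),1)$, respectively $(1,r(t))$, and integrate over $t\in(0,1)$. As $\int_0^1 r=1$, the left sides give the KLDs in (1). On the right the integrand is nonnegative, so the order of integration may be exchanged. $\square$

Let $a^*$ be the unique solution of $a^*+R(a^*)=1$.

**Definition 1** ([2, Definition 1]). The curve is *TPP-asymmetric* if every point $(a,b)$ on it with $a^*<a<1$ has its reflection below the curve, that is,

$$R(1-b)>1-a.\tag{2}$$

It is *TNP-asymmetric* if $R(1-b)<1-a$ for every such point.

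The decreasing bijection $T=1-R$ exchanges $(0,a^*)$ and $(a^*,1)$, and (2) says that $T(T(a))<a$. Applying $T$ shows that (2) on $(a^*,1)$ is equivalent to the opposite inequality on $(0,a^*)$, and similarly for TNP-asymmetry. This is the other version of the definition given in [2].

**Theorem 2.** *Let $X,Y$ be as in Section 1, with a concave ROC curve.*

*(i) If the curve is TPP-asymmetric, then $I(f_1|f_2)\ge I(f_2|f_1)$, that is, $-H(U)\ge-H(V)$.*

*(ii) If the curve is TNP-asymmetric, then $I(f_1|f_2)\le I(f_2|f_1)$, that is, $-H(U)\le-H(V)$.*

**Proof.** (i) Fix $c\ge1$. Since $r$ is nonincreasing, there is $a\in[0,1]$ such that $cr\ge1$ on $(0,a)$ and $cr\le1$ on $(a,1)$. Put $b=R(a)$. Then

$$E_2(c)=\int_a^1(1-cr)=1-a-c(1-b),$$

while for every $t\in[0,1]$,

$$E_1(c)\ge\int_0^t(r-c)=R(t)-ct.$$

If $a+b\le1$, take $t=a$ to get

$$E_1(c)-E_2(c)\ge(c-1)(1-a-b)\ge0.\tag{3}$$

If $a+b>1$, take $t=1-b$ to get

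$$E_1(c)-E_2(c)\ge R(1-b)-(1-a)\ge0.\tag{4}$$

The last inequality follows from (2) when $a<1$, and is an equality when $a=1$. Thus $E_1\ge E_2$ on $[1,\infty)$, and Lemma 1 gives

$$I(f_1|f_2)=I(f_2|f_1)+\int_1^\infty\frac{c-1}{c^2}\big(E_1(c)-E_2(c)\big)\,dc\ \ge\ I(f_2|f_1).\tag{5}$$

Only nonnegative integrands are added in (5), so infinite values are allowed.

(ii) Take $-Y$ as signal and $-X$ as noise. This exchanges the two KLDs and replaces the curve by its reflection $t\mapsto1-R^{-1}(1-t)$, which is concave and has the same $a^*$. It also replaces $T$ by $T^{-1}$. On $(a^*,1)$, TNP-asymmetry says that $T(T(a))>a$, and hence $T^{-1}(T^{-1}(a))<a$. So the new curve is TPP-asymmetric, and (i) applies. $\square$

This completes the proof of [2, Theorem 5]. The same estimates also settle the case of equality.

**Corollary 3.** *In each part of Theorem 2, the inequality is strict unless both KLDs are infinite.*

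**Proof.** By the reflection above, it suffices to treat (i). The curve is not the diagonal $R(t)=t$, so $r(a)<1$ for some $a\in(a^*,1)$. For $c=1/r(a)>1$, this $a$ may be used in the proof of Theorem 2, and (2) and (4) give $E_1(c)>E_2(c)$. Both functions are Lipschitz in $c$, so the integral in (5) is positive. The inequality is therefore strict if $I(f_2|f_1)$ is finite. Otherwise both KLDs are infinite. $\square$

## 4. Worked example.

Let $X$ and $Y$ be exponential with means 2 and 1, so that $R(t)=\sqrt t$. At a point $(a,b)=(b^2,b)$ of the curve,

$$R(1-b)^2-(1-a)^2=b(1-b)(a+b-1),$$

so the curve is TPP-asymmetric. Its slope at the origin is infinite. Thus (P1) fails, although Theorem 2 applies.

Here $E_1(c)=1/(4c)$ and $E_2(c)=\big((1-c/2)^+\big)^2$. The proof selects $b=\min(c/2,1)$, and so uses (3) for $c\le\sqrt5-1$ and (4) for larger $c$. Lemma 1 gives $I(f_1|f_2)=1-\ln2$ and $I(f_2|f_1)=\ln2-\tfrac12$, in agreement with direct integration. This is the second row of Table 1. The curve in the third row is its reflection, so the type is reversed and the two values are exchanged.

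## 5. Final comments.

The two linear estimates (3) and (4), together with the identity in Lemma 1, replace the polygonal approximation, the induction, the derivative calculations and the compactness argument of [2]. Concavity lets $E_2(c)$ be read from a single point of the curve, and asymmetry is applied only at that point. Because the curve is never approximated, the proof needs neither (P1), nor (P2), nor the differentiability of $R$ and $R^{-1}$ assumed in [2]. Theorem 2 also holds, with the same proof, when the inequalities in Definition 1 are not strict.
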